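# The price of non-uniform observability: small-noise asymptotics of optimal dual control at an undetectable target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of regulating a nonlinear system at an equilibrium where its linearisation is not detectable. The system is smooth and control-affine, with nondegenerate additive white noise of size $\varepsilon$ in the dynamics and in the measurements. The cost is locally quadratic and is averaged over horizons of at least $1/\varepsilon$ that are polynomial in $1/\varepsilon$. Every output feedback is shown to cost at least a multiple of $\varepsilon^{4k/(4k-1)}$, where $k$ is the size of the largest undetectable Jordan block. The exponent is $1$ if an undetectable mode is exponentially unstable. This bound is attained up to a logarithm when the linearisation is stabilisable and some manoeuvre makes a reduced Observability Grammian uniformly positive. If, in addition, the undetectable eigenvalues are all zero and their eigenvectors remain hidden to first order at nearby equilibria, the exact leading constant is obtained. It is the value of a convex input design problem, and finite-dimensional controllers with sinusoidal probing approach it. Finally, this constant is computed for 2D bearing-only station keeping.

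## 1. Introduction

When a nonlinear system is regulated from noisy measurements, its input has to keep the state near the target and also keep it observable. These tasks conflict when the constant input that holds the system at the target leaves some states indistinguishable. A vehicle that measures the bearing of a beacon, for instance, learns nothing about its range while it stands still.

Flayac and Shames [9] described what estimation requires of the input. They related weakly regularly persistent inputs to a lower bound on the Observability Grammian and proved stability of Moving Horizon Estimation (MHE) under such inputs. This leaves open how much persistence a regulator should pay for, and with which motion. A closely related question is raised in [22] for active sensing in animals.

The question belongs to dual control [1, 7], where exact solutions are rare. Without noise, stabilisation at an unobservable target is studied in [5, 6, 20]. With noise, it is common to impose a Grammian constraint [8], or to optimise a nominal trajectory together with a Riccati equation [17]. A first-order small-noise justification of the latter on a fixed horizon is given in [18]. The small-noise efficiency of the extended Kalman filter is studied in [16] under detectability conditions. For bilinear observations, the separation principle fails [19], and certainty equivalence can lose an amount linear in the horizon [13]. Optimal rates [21], and in some models sharp constants [25], are known when the unknown quantity is a constant parameter. Here it is a controlled state whose uncertainty is continually renewed by the process noise.

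This paper makes three contributions for control-affine systems with small nondegenerate additive noise. The first is a lower bound on the cost of every output feedback, with an exponent that depends only on the undetectable modes of the linearisation. The second is a finite-dimensional controller that attains this bound up to a logarithm on polynomial horizons. It requires stabilisability and a Hautus-type test on second derivatives, which is shown to be equivalent to a Grammian condition of the kind used in [9].

The third and main contribution is the exact asymptotic value of the optimal cost when, moreover, the undetectable modes are integrator chains that nearby steady states do not reveal. For these systems, no feedback improves at leading order on an open-loop multisine combined with an observer and a linear tracking law. The multisine solves a frequency-domain design problem of the type used in system identification [4, 14], with a criterion that is derived from the control problem.

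Section 2 states the problem and the hypotheses. Section 3 introduces regularly persistent manoeuvres and characterises their existence. Section 4 contains the three theorems, and Section 5 applies them to bearing-only station keeping. The longer proofs are in the appendices.

## 2. Regulation of a nonlinear system at an undetectable target

### 2.1. Setup

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\lesssim$ denotes an inequality up to a constant independent of $\varepsilon$, of time and of the policy. We consider the system
$$
\mathrm dx=f(x,u)\,\mathrm dt+\varepsilon\,\mathrm dW^x,\qquad \mathrm dy=h(x,u)\,\mathrm dt+\varepsilon\,\mathrm dW^y,\qquad x(0)=0,\ y(0)=0, \tag{2.1}
$$
where

- $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $W=(W^x,W^y)$ is a standard Brownian motion;
- $G=(f,h)$ has the form $G_0(x)+G_1(x)u$, with $G(0,0)=0$;
- $G_0$ and $G_1$ are $C^3$ and bounded, with bounded derivatives up to order three.

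Constant invertible covariances of $W^x$ and $W^y$ reduce to this case by linear changes of coordinates.

The running cost is $q(x)+u^TRu$, with $R\succ0$. The function $q$ is continuous and bounded, $q(x)\gtrsim\min(|x|^2,1)$, and $q(x)=x^TQx+o(|x|^2)$ at the origin. For a real or complex pair $r=(\xi,u)$, we set $|r|_c^2=\xi^*Q\xi+u^*Ru$.

**Definition 2.1 (Policy and optimal cost).** A *policy* is a bounded, measurable, non-anticipative functional $u(t)=\pi(t,y)$. Its bound is arbitrary. The closed loop has a unique weak solution by Girsanov's theorem, and the *optimal cost* is
$$
J(\varepsilon,T)=\inf_\pi\ \frac1T\,\mathbb E\int_0^T\big(q(x)+u^TRu\big)\,\mathrm dt .
$$

Policies may depend on $\varepsilon$ and $T$ and have unlimited memory. Independent randomisation does not lower $J$, as one sees by conditioning on it.

### 2.2. Undetectable modes and hypotheses

Let $A=\mathrm d_xf(0,0)$, $B=\mathrm d_uf(0,0)$ and $C=\mathrm d_xh(0,0)$. Let $I_x$ and $I_y$ be the injections of $\mathbb R^{n_x}$ and $\mathbb R^{n_y}$ into $\mathbb R^{n_x+n_y}$, and set
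$$
\mathcal O(s)=\begin{bmatrix}A-sI\\ C\end{bmatrix},\qquad \mathcal O=\mathcal O(0),\qquad E(r)\xi=\mathrm d^2G(0,0)\,[r,(\xi,0)] .
$$
Thus $E(r)$ is the derivative of $\mathrm d_xG$ in the direction $r$. Maps and subspaces are complexified when needed.

**Definition 2.2 (Degree of undetectability).** The *undetectable subspace* $\mathcal N$ is the largest $A$-invariant subspace of $\ker C$ on which all eigenvalues of $A$ have nonnegative real part. We always assume that $\mathcal N\ne\{0\}$. If all these eigenvalues lie on the imaginary axis, the *degree* $k$ is the size of the largest Jordan block of $A|_{\mathcal N}$. Otherwise $k=\infty$. We set
$$
\alpha=\frac{4k}{4k-1},\qquad a_0=\varepsilon^{\alpha/2},\qquad \gamma_0=a_0^{1/k},
$$
with $\alpha=1$ and $\gamma_0=1$ if $k=\infty$. In all cases,
$$
\varepsilon^2=a_0^4/\gamma_0 . \tag{2.2}
$$

For $\omega\in\mathbb R$ and $s\in\mathbb C$, define
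$$
\mathcal V_\omega=\{(\xi,u):\ i\omega\xi=A\xi+Bu\},\qquad \mathcal R(s)=\operatorname{range}\mathcal O(s)+I_x\mathcal N .
$$
Let $\Pi(\omega)$ be the orthogonal projection onto $\mathcal R(i\omega)^\perp$.

**Hypothesis 1.** The pair $(A,B)$ is stabilisable.

Under Hypothesis 1, the matrix $[A-i\omega I,\ B]$ is onto. Hence $\mathcal V_\omega$ depends continuously on $\omega$.

**Hypothesis 2.** For every $\lambda$ with $\operatorname{Re}\lambda\ge0$ and every nonzero $\xi\in\ker\mathcal O(\lambda)$, there exist $\omega\in\mathbb R$ and $r\in\mathcal V_\omega$ such that $E(r)\xi\notin\mathcal R(\lambda+i\omega)$.

In words, each hidden mode produces a visible side band when the system oscillates at a suitable frequency.

**Hypothesis 3.** The map $A|_{\mathcal N}$ is nilpotent, and $E(r)\xi\in\operatorname{range}\mathcal O$ for all $r\in\mathcal V_0$ and $\xi\in\ker\mathcal O$.

*Remark 2.3.* Under Hypothesis 1, the equilibria $\{f=0\}$ form a manifold near the origin, with tangent space $\mathcal V_0$. The second part of Hypothesis 3 holds whenever $\mathrm d_xG$ has constant rank on this manifold. To see this, differentiate $\mathrm d_xG\,\xi=0$ along a curve of equilibria.

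## 3. Regularly persistent manoeuvres

### 3.1. Removal of the detectable modes

Let the columns of $N$ be a basis of $\mathcal N$, and write $AN=NA_N$. Let the columns of $N_\perp$ be an orthonormal basis of $\mathcal N^\perp$. The pair $A_o=N_\perp^TAN_\perp$, $C_o=CN_\perp$ is detectable by maximality of $\mathcal N$. Let $P_o$ be the stabilising solution of
$$
A_oP_o+P_oA_o^T+I-P_oC_o^TC_oP_o=0,
$$
and set
$$
A_s=A_o-P_oC_o^TC_o,\qquad L=N_\perp P_oC_o^T,\qquad \Gamma=[\,I,\ -L\,],\qquad A_L=\Gamma\mathcal O=A-LC .
$$
The matrix $A_L$ acts as $A_N$ on $\mathcal N$, and as the Hurwitz matrix $A_s$ on the quotient. The two spectra are disjoint, so there is $N'$ with $N_\perp^TN'=I$ and $A_LN'=N'A_s$. We write $\Gamma=N\Gamma_e+N'\Gamma_o$, so that $\Gamma_o=N_\perp^T\Gamma$, and we define
$$
H(s)=I_y^T+C_o(sI-A_s)^{-1}\Gamma_o .
$$
If $\mathcal N=\mathbb R^{n_x}$, the quotient blocks are empty and $H=I_y^T$. The next lemma is a form of the whitening property of the Kalman filter.

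**Lemma 3.1.** *For $\operatorname{Re}s\ge0$, $\ker H(s)=\mathcal R(s)$. For $\omega\in\mathbb R$, $H(i\omega)H(i\omega)^*=I$ and $H(i\omega)^*H(i\omega)=\Pi(\omega)$.*

*Proof.* One has $\Gamma_o\mathcal O(s)=(A_s-sI)N_\perp^T$ and $\Gamma_oI_xN=0$, so $H(s)$ vanishes on $\mathcal R(s)$. Conversely, suppose that $H(s)w=0$, and set $\xi=(A_s-sI)^{-1}\Gamma_ow$. Then $I_y^Tw=C_o\xi$ and $N_\perp^TI_x^Tw=(A_o-sI)\xi$. Hence $w-\mathcal O(s)N_\perp\xi\in I_x\mathcal N$.

The Riccati equation reads $\Gamma_o\Gamma_o^T=(i\omega I-A_s)P_o+P_o(i\omega I-A_s)^*$, and $\Gamma_oI_y=-P_oC_o^T$. Expanding $HH^*$ with these identities gives $I$. The last claim follows. ∎

### 3.2. Characterisation through the Observability Grammian

**Definition 3.2 (Manoeuvre).** A *manoeuvre* is a real trigonometric polynomial
$$
r(t)=(\bar x(t),\bar u(t))=\sum_{\omega\in\Omega}r_\omega e^{i\omega t},\qquad r_\omega\in\mathcal V_\omega,
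$$
where $\Omega\subset\mathbb R\setminus\{0\}$ is finite. Its *cost* is $c(r)=\sum_\omega|r_\omega|_c^2$, the time average of $|r(t)|_c^2$.

Given a manoeuvre, define trigonometric polynomials $\Psi$ and $\Xi$ with frequencies in $\Omega$ by
$$
\dot\Psi+\Psi A_N=A_s\Psi+\Gamma_oE(r)N,\qquad \Xi=C_o\Psi+I_y^TE(r)N . \tag{3.1}
$$
Each Fourier coefficient of $\Psi$ solves a nonsingular Sylvester equation. If $A_Ne=\lambda e$, then
$$
\Xi_\omega e=H(\lambda+i\omega)E(r_\omega)Ne . \tag{3.2}
$$
The linear system $\dot e=A_Ne$ with output $\Xi(t)e$ describes, to first order in the amplitude, what the manoeuvre reveals about the hidden modes. We apply the Grammian criterion of [9] to it.

**Definition 3.3 (Regularly persistent manoeuvre).** A manoeuvre is *regularly persistent* if there exists $\mu>0$ such that, for all $t$,
$$
\mathcal C(t):=\int_0^1e^{-sA_N^T}\,\Xi(t-s)^T\Xi(t-s)\,e^{-sA_N}\,\mathrm ds\succeq\mu I .
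$$

**Proposition 3.4.** *Under Hypothesis 1, a regularly persistent manoeuvre exists if and only if Hypothesis 2 holds. Its frequencies can then be chosen outside any given finite set.*

*Proof.* If Hypothesis 2 fails at $\xi=Ne$, then (3.2) and Lemma 3.1 give $\mathcal C(t)e=0$ for every manoeuvre.

Suppose now that it holds. Choose finitely many $\omega_j$ and $r_j\in\mathcal V_{\omega_j}$ such that, for each eigenvalue $\lambda$ of $A_N$, the map $\xi\mapsto(H(\lambda+i\omega_j)E(r_j)\xi)_j$ is injective on $\ker\mathcal O(\lambda)$. This is an open condition. We may therefore assume that the $\pm\omega_j$ avoid the given set and that all the numbers $\lambda\pm i\omega_j$ are distinct.

Take $r=2\operatorname{Re}\sum_jr_je^{i\omega_jt}$. For different $\omega$, the functions $s\mapsto e^{-i\omega s}\Xi_\omega e^{-sA_N}e$ lie in independent finite-dimensional spaces of exponential polynomials. Hence, uniformly in $t$,
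$$
e^*\mathcal C(t)e\gtrsim\sum_\omega\int_0^1|\Xi_\omega e^{-sA_N}e|^2\,\mathrm ds .
$$
The kernel of the right-hand side is $A_N$-invariant. By (3.2) it contains no eigenvector, so it is trivial. ∎

## 4. The optimal cost of regulation

### 4.1. The exponent

The first result needs none of Hypotheses 1–3.

**Theorem 4.1.** *There exists $c_->0$ such that $J(\varepsilon,T)\ge c_-\varepsilon^{\alpha}$ for all small $\varepsilon$ and all $T\ge1/\varepsilon$.*

*Proof.* See Appendix A. ∎

Both upper bounds use the same controller. Fix $F$ such that $A+BF$ is Hurwitz, and a bounded Lipschitz map $\operatorname{sat}$ that is the identity near $0$. Given a manoeuvre, an amplitude $a>0$ and a $C^1$ gain $K(t)$, set $m(0)=0$ and
$$
\begin{aligned}
\mathrm dm&=f(m,u)\,\mathrm dt+\big[L+(N+aN'\Psi)K\big]\big(\mathrm dy-h(m,u)\,\mathrm dt\big),\\
u&=\operatorname{sat}\big(a\bar u+F(m-a\bar x)\big).
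\end{aligned}\tag{4.1}
$$
This defines a policy.

**Theorem 4.2.** *Under Hypotheses 1 and 2, for every $n\ge1$ there exists $c_+$ such that*
$$
J(\varepsilon,T)\le c_+\,\varepsilon^\alpha\log(1/\varepsilon)
$$
*for all small $\varepsilon$ and all $T\le\varepsilon^{-n}$. The bound is achieved by a controller of the form (4.1).*

*Proof.* See Appendix B. ∎

Under these two hypotheses, the possible exponents are therefore $4/3,\ 8/7,\ 12/11,\dots$ and their limit $1$. For comparison, the optimal cost of a stabilisable and detectable linear system is proportional to $\varepsilon^2$.

*Remark 4.3.* The gain in Theorem 4.2 is that of the classical Kalman-like observer with forgetting [2], applied to $(A_N,\Xi)$. It is the recursive form of MHE with an exponential window. Up to a logarithm, the window has length $\varepsilon^{-2/(4k-1)}$ and the probing amplitude is $\varepsilon^{\alpha/2}$.

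### 4.2. The exact constant

Assume Hypothesis 3, and let $\mathcal N'=\mathcal N\cap\ker A^{k-1}$. Let the $d$ columns of $U$ be a real orthonormal basis of the orthogonal complement of $\operatorname{range}\mathcal O+I_x\mathcal N'$ in $\mathcal R(0)$. Write
$$
U=I_xX_{k-1}-\mathcal OX_k,\qquad X_j=A^{k-1-j}X_{k-1}\quad(0\le j\le k-1), \tag{4.2}
$$
with the columns of $X_{k-1}$ in $\mathcal N$.

If $I_x\xi=\mathcal O\xi'$ with $\xi\in\mathcal N$, then $C\xi'=0$ and $A\xi'=\xi$. This forces $\xi'\in\mathcal N$ and $\xi\in\mathcal N'$. Consequently the columns of $X_{k-1}$ give a basis of $\mathcal N/\mathcal N'$, and $X_0$ is determined by $U$. The columns of $X_0$ are the eigenvectors of the longest hidden chains, normalised by the process noise.

**Definition 4.4 (Design problem).** The *information matrix* of a manoeuvre is
$$
M(r)=\sum_{\omega\in\Omega}X_0^TE(r_\omega)^*\,\Pi(\omega)\,E(r_\omega)X_0 .
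$$
It is real, symmetric and positive semidefinite. The *design value* is
$$
J_*=\inf_{r:\ M(r)\succ0}\ \left\{c(r)+\frac{\operatorname{tr}\big(X_0^TQX_0\;M(r)^{-1+1/(2k)}\big)}{\sin(\pi/2k)}\right\}. \tag{4.3}
$$

Changing $U$ multiplies $X_0$ by an orthogonal matrix and leaves $J_*$ unchanged. Appendix C shows that (4.3) is the minimisation of a convex function of $(c,M)$ over a convex cone. We now state the main result.

**Theorem 4.5.** *Under Hypotheses 1, 2 and 3, one has $0<J_*<\infty$, and the following statements hold.*

*(a) Uniformly in $T\ge1/\varepsilon$, one has $J(\varepsilon,T)\ge(J_*-o(1))\,\varepsilon^\alpha$ as $\varepsilon\to0$.*

*(b) Let $\delta>0$ and $n\ge1$. There are a fixed manoeuvre and gains $K$ such that the controller (4.1) with $a=\varepsilon^{\alpha/2}$ costs at most $(J_*+\delta)\varepsilon^\alpha$, for all small $\varepsilon$ and all $T\in[\varepsilon^{-1},\varepsilon^{-n}]$.*

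*Hence, uniformly in $T\in[\varepsilon^{-1},\varepsilon^{-n}]$,*
$$
J(\varepsilon,T)=(J_*+o(1))\,\varepsilon^{4k/(4k-1)} .
$$

*Proof.* See Appendix C for the bounds on $J_*$, Appendix D for (b) and Appendix E for (a). ∎

*Remark 4.6.* The constant $J_*$ depends only on $Q$, $R$ and the second-order Taylor expansion of $G$ at the target. By homogeneity, the manoeuvre accounts for the fraction $(2k-1)/(4k-1)$ of $J_*$, whatever the system. The rest is estimation error.

*Remark 4.7.* The second part of Hypothesis 3 cannot be dropped. Take $f=u_1-u_2x$ and $h=\delta xu_1$ near $x=0\in\mathbb R$, with $\delta>0$, $Q=1$ and $R=I$. Hypotheses 1 and 2 hold, and (4.3) equals $3(2\delta)^{-2/3}$. Yet the constant input $(0,\varepsilon^{2/3})$ contracts the hidden mode without observing it, and costs $(3/2+o(1))\varepsilon^{4/3}$. This is smaller when $\delta$ is small.

## 5. An example: bearing-only station keeping

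Consider the vehicle of [9], to be held at the origin with a beacon at $\ell=(0,\varrho)$:
$$
f(x,u)=u\in\mathbb R^2,\qquad h(x)=\frac{\ell-x}{|\ell-x|}-\frac{\ell}{|\ell|},\qquad Q=I,\qquad R=w^2I .
$$
Here $\varrho,w>0$, and $h$ is smoothed in a small disc around $\ell$.

**Proposition 5.1.** *For every $n\ge1$, uniformly in $T\in[\varepsilon^{-1},\varepsilon^{-n}]$,*
$$
J(\varepsilon,T)\sim3\left(\frac{\varrho(\varrho+w)}2\right)^{2/3}\varepsilon^{4/3}.
$$
*The infimum in (4.3) is attained by a rectilinear oscillation across the line of sight, with angular frequency $(w\varrho)^{-1/2}$.*

*Proof.* One has $A=0$, $B=I$ and
$$
h(x)=\big(-x_1/\varrho-x_1x_2/\varrho^2,\ -x_1^2/(2\varrho^2)\big)+O(|x|^3).
$$
Thus $k=d=1$ and $X_0=(0,1)^T$. The rank of $\mathrm d_xG$ is constant near the origin, so Hypothesis 3 holds. For $r=(\xi,i\omega\xi)\in\mathcal V_\omega$,
$$
|\Pi(\omega)E(r)X_0|^2=\frac{|\xi_1|^2}{\varrho^4}\,\frac{\omega^2}{\omega^2+\varrho^{-2}},\qquad |r|_c^2=(1+w^2\omega^2)|\xi|^2 .
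$$
In particular, Hypothesis 2 holds. The cost per unit of information is at least
$$
\varrho^4(1+w^2\omega^2)(1+\varrho^{-2}\omega^{-2})\ge\varrho^2(\varrho+w)^2,
$$
with equality when $\xi_2=0$ and $\omega^2=1/(w\varrho)$. Minimising $\varrho^2(\varrho+w)^2M+M^{-1/2}$ over $M>0$ and applying Theorem 4.5 gives the result. ∎

*Remark 5.2.* The optimal frequency is the geometric mean of the regulator bandwidth $1/w$ and the filter bandwidth $1/\varrho$. Restricting (4.3) to circles around the target multiplies its value by $2^{1/3}$.

## Conclusion

Under Hypotheses 1 and 2, the exponent of the optimal regulation cost at an undetectable target is fixed by the undetectable modes of the linearisation. Under Hypothesis 3 as well, the dual control problem reduces at leading order to a convex input design problem.

The upper bounds concern polynomial horizons, because the hypotheses are local and give no way to recover from a large excursion. Without Hypothesis 3, a logarithmic gap remains and the constant is not identified. Degenerate process noise is not covered.

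## Appendix A. Proof of Theorem 4.1

The argument shifts the state path while keeping the output path fixed, an idea due to Bobrovsky and Zakai [3]. Write $a=a_0$ and $\gamma=\gamma_0$. We first construct $\tau\le T/2$ and a $C^1$ path $\phi:(-\infty,0]\to\mathcal N$ that vanishes before $-\tau$ and satisfies
$$
|\phi(0)|=a,\qquad \sup|\phi|\lesssim a,\qquad \int|\phi|^2\lesssim a^2/\gamma,\qquad \int|\dot\phi-A\phi|^2\lesssim\varepsilon^2 . \tag{A.1}
$$
Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$.

If $k<\infty$, take a Jordan chain $\xi_0,\dots,\xi_{k-1}$ in $\mathcal N$, with eigenvalue $\lambda$ and an eigenvector $\xi_0$ such that $|\operatorname{Re}\xi_0|=1$. Set $\tau=1/\gamma$ and
$$
\phi(s)=a\operatorname{Re}\Big(e^{\lambda s}\sum_{j<k}\gamma^j\chi^{(j)}(\gamma s)\xi_j\Big).
$$
The sum in $\dot\phi-A\phi$ telescopes, so $|\dot\phi-A\phi|\lesssim a\gamma^k=a^2$. Then (2.2) gives (A.1).

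If $k=\infty$, take an eigenvector $\xi_0\in\mathcal N$ with $\operatorname{Re}\lambda>0$ and $|\operatorname{Re}\xi_0|=1$. Set $\phi(s)=a\chi(s+\tau-1)\operatorname{Re}(e^{\lambda s}\xi_0)$, where $\tau$ is a large multiple of $\log(1/\varepsilon)$. Again (A.1) holds.

Fix a policy, with expected running cost $j(s)$ and average cost $\bar\jmath$. For $t\in[\tau,T]$, put $\varphi(s)=\phi(s-t)$. By Girsanov's theorem, the relative entropy of the law of $(x,y)$ on $[0,t]$ with respect to that of $(x-\varphi,y)$ is
$$
\mathcal H_t=\frac1{2\varepsilon^2}\,\mathbb E\int_0^t|G(x+\varphi,u)-G(x,u)-I_x\dot\varphi|^2\,\mathrm ds .
$$
One has $\mathcal O\varphi=I_xA\varphi$ and
$$
|G(x+\varphi,u)-G(x,u)-\mathcal O\varphi|\lesssim\big(\min(|x|,1)+|u|+|\varphi|\big)|\varphi| .
$$
Therefore $\mathcal H_t\lesssim1+\varepsilon^{-2}\int|\phi(s-t)|^2(j(s)+a^2)\,\mathrm ds$. By (A.1) and (2.2), the average of $\mathcal H_t$ over $[\tau,T]$ is $\lesssim1+\bar\jmath/a^2$.

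The Bretagnolle–Huber inequality [23, Chapter 2] states that $\mathbb P(S)+\tilde{\mathbb P}(S^c)\ge\frac12e^{-\mathcal H}$ for any event $S$ and two laws with relative entropy $\mathcal H$. Take $S=\{|x(t)|\ge a/2\}$. Since $|x(t)-\varphi(t)|<a/2$ implies $|x(t)|>a/2$, we get $\mathbb P(S)\ge\frac14e^{-\mathcal H_t}$. Hence $j(t)\gtrsim a^2e^{-\mathcal H_t}$.

By Jensen's inequality, $\bar\jmath/a^2\gtrsim\exp(-c_1\bar\jmath/a^2)$ for some constant $c_1$. This implies $\bar\jmath\gtrsim a^2=\varepsilon^\alpha$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1. Error equations

This subsection is also used in Appendix D. For the controller (4.1), define $z,e,v,p,\rho,\rho'$ by
$$
z=x-m=Ne+N'(v+a\Psi e),\qquad p=m-a\bar x,
$$
$$
\rho=G(x,u)-G(m,u)-\mathcal Oz,\qquad \rho'=\rho-aE(r)Ne .
$$
Taylor's formula gives, for small arguments,
$$
\rho=E((m,u))z+\tfrac12E((z,0))z+O\big(|z|(|m|+|u|+|z|)^2\big). \tag{B.1}
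$$
Let $\mathrm d\eta=\mathrm dy-h(m,u)\,\mathrm dt$. While the saturation is inactive, (3.1) yields
$$
\begin{aligned}
\mathrm d\eta&=(a\Xi e+C_ov+I_y^T\rho')\,\mathrm dt+\varepsilon I_y^T\mathrm dW,\\
\mathrm de&=(A_Ne+\Gamma_e\rho)\,\mathrm dt+\varepsilon\Gamma_e\,\mathrm dW-K\,\mathrm d\eta,\\
\mathrm dv&=(A_sv+\Gamma_o\rho'-a\Psi\Gamma_e\rho)\,\mathrm dt+\varepsilon(\Gamma_o-a\Psi\Gamma_e)\,\mathrm dW,\\
\mathrm dp&=\big((A+BF)p+O(|m|^2+|u|^2)\big)\mathrm dt+[L+(N+aN'\Psi)K]\,\mathrm d\eta .
\end{aligned}
$$
Let $\Phi$ be the transition matrix of $A_N+a\Gamma_eE(r)N-aK\Xi$. Suppose that $\varepsilon\le a\le\gamma\le1$ and that, for some $c_0>0$,
$$
|\Phi(t,s)|+|\Phi(t,s)K(s)|\lesssim(\gamma/a)\,e^{-c_0\gamma(t-s)}\qquad(t\ge s). \tag{B.2}
$$
Set $\vartheta=\varepsilon\sqrt\gamma/a$ and $\nu=\sqrt{\log(1/\varepsilon)}$.

Let $\mathrm dv^0=A_sv^0\mathrm dt+\varepsilon\Gamma_o\mathrm dW$ with $v^0(0)=0$. Put $v^1=v-v^0$ and $\mathrm d\eta^0=C_ov^0\mathrm dt+\varepsilon I_y^T\mathrm dW$. Then $e=e^0+e^1$, where
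$$
\begin{aligned}
e^0(t)&=\int_0^t\Phi(t,s)\big(\varepsilon\Gamma_e\,\mathrm dW-K\,\mathrm d\eta^0\big),\\
e^1(t)&=\int_0^t\Phi(t,s)\big(\Gamma_e\rho'-K(C_ov^1+I_y^T\rho')\big)\mathrm ds .
\end{aligned}\tag{B.3}
$$
For a deterministic matrix function $g$,
$$
\int_0^tg\,\mathrm d\eta^0=\varepsilon\int_0^t\Big(g(s)I_y^T+\int_s^tg(s')C_oe^{(s'-s)A_s}\Gamma_o\,\mathrm ds'\Big)\mathrm dW(s). \tag{B.4}
$$
By Lemma 3.1 and Plancherel's theorem, its second moment is at most $\varepsilon^2\int|g|^2$. We obtain the following bounds on standard deviations.

| Centred Gaussian process | Bound |
|---|---|
| $e^0$ | $O(\vartheta)$ |
| $v^0$ | $O(\varepsilon)$ |
| response of $v$ to $\varepsilon a\Psi\Gamma_e\,\mathrm dW$ | $O(a\varepsilon)$ |
| response of $p$ to $\mathrm d\eta^0$ | $O(\sqrt\gamma\,\vartheta)$ |

These processes solve linear equations with coefficients polynomially bounded in $1/\varepsilon$. By Dudley's bound and the Borell–TIS inequality [24], outside an event of probability $O(\varepsilon^4)$ each of them stays within $O(\nu)$ times its bound on $[0,\varepsilon^{-n}]$. Likewise, the increments of $W$ over times at most one are $O(\nu)$. We call this the *good event*. Since $q$ and $u$ are bounded, its complement adds $O(\varepsilon^4)$ to the cost.

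On the good event, with suprema taken over earlier times,
$$
\begin{aligned}
|v^1|&\lesssim\nu a\varepsilon+\sup(|\rho'|+a|\rho|),\\
|e^1|&\lesssim a^{-1}\sup(|\rho'|+|v^1|),\\
|p|&\lesssim\nu\sqrt\gamma\,\vartheta+\sup\big(|m|^2+|u|^2+\gamma|e|+(\gamma/a)(|\rho'|+|v^1|)\big).
\end{aligned}\tag{B.5}
$$
Let $\sigma$ be the first time at which $|e|+|p|\ge c_1\nu\vartheta$ or $|v|\ge c_1\nu\varepsilon$, where $c_1$ is a large constant. In both applications $a+\nu\vartheta\to0$, so the saturation is inactive before $\sigma$.

### B.2. Choice of the gain

Take a regularly persistent manoeuvre and $a=\nu a_0$. Set $\gamma=1$ if $k=\infty$. Otherwise set $\gamma=c_2a^{1/k}$, where $c_2$ is large. Define
$$
S(t)=\int_0^\infty e^{-\gamma s}e^{-sA_N^T}\,\Xi(t-s)^T\Xi(t-s)\,e^{-sA_N}\,\mathrm ds,\qquad K=a^{-1}S^{-1}\Xi^T .
$$
Then $\dot S=-\gamma S-A_N^TS-SA_N+\Xi^T\Xi$. Definition 3.3 gives
$$
e^TSe\gtrsim\int_0^{1/\gamma}|e^{-sA_N}e|^2\,\mathrm ds\gtrsim|e|^2/\gamma .
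$$
The last inequality is immediate for $k=\infty$. For $k<\infty$, it holds because each spectral component of $e^{-sA_N}e$ is a polynomial of degree less than $k$ times a factor of modulus one.

Moreover, $|S|\lesssim\gamma^{1-2k}$ if $k<\infty$, and $|S|\lesssim1$ otherwise. These constants do not depend on $c_2$. Choosing $c_2$ large, we therefore have $|S|\le\delta^2\gamma/a^2$ for small $\varepsilon$, with $\delta$ as small as we wish.

Along the linear flow $\Phi$,
$$
\frac{\mathrm d}{\mathrm dt}\,e^TSe\le-\gamma\,e^TSe+2a\,e^TS\,\Gamma_eE(r)Ne\le-\gamma\,(1-O(\delta))\,e^TSe .
$$
Together with $|S^{-1/2}|\lesssim\sqrt\gamma$ and $|S^{1/2}|+|S^{1/2}K|\lesssim\sqrt\gamma/a$, this proves (B.2).

By (2.2), $\nu\vartheta/a\lesssim\nu^{-1/2}\to0$. Also $\varepsilon+a^2=o(\vartheta)$ and $a\vartheta\le\varepsilon$. Before $\sigma$, (B.1) gives $\rho=O(a\nu\vartheta)$ and
$$
\rho'=O(\nu^2\vartheta^2+a\nu\varepsilon+a^2\nu\vartheta)=o(a\nu\vartheta).
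$$
On the good event, (B.5) now gives $v^1=o(a\nu\vartheta)$ and $e^1=o(\nu\vartheta)$. It follows that $|e|+|p|\lesssim\nu\vartheta$ and $|v|\lesssim\nu\varepsilon$, with constants independent of $c_1$.

For $c_1$ large and $\varepsilon$ small, we conclude that $\sigma>T$ on the good event. There $|x|+|u|\lesssim a$, so the cost is $O(a^2)=O(\varepsilon^\alpha\log(1/\varepsilon))$. ∎

## Appendix C. The design problem and its dual

For $M\succ0$, let $\psi(M)$ denote the second term in (4.3). For $\kappa$ in the Sobolev space $H^k(\mathbb R^+,\mathbb R^{d\times n_x})$, set
$$
\mathcal D(\kappa)=2\operatorname{tr}\big(Q^{1/2}X_0\kappa(0)\big)-\int_0^\infty|\kappa^{(k)}|^2,\qquad \Lambda_\kappa=\int_0^\infty\kappa\kappa^T .
$$

**Lemma C.1.** *Consider $d$ chains of $k$ integrators driven by independent unit white noises, with their final outputs observed with information rate $M\succ0$. The stationary Kalman covariance of these outputs is $M^{-1+1/(2k)}/\sin(\pi/2k)$. Moreover,*
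$$
\psi(M)=\max_\kappa\ \big\{\mathcal D(\kappa)-\operatorname{tr}(M\Lambda_\kappa)\big\}, \tag{C.1}
$$
*and the maximiser satisfies $\Lambda_\kappa\succ0$.*

*Proof.* An orthogonal change of basis makes $M$ diagonal. Consider one chain, with information rate $\mu$ and stationary covariance $P$. The filter poles are the stable roots of $(-s^2)^k+\mu$, which form the classical Butterworth pattern [11]. Their sum is $-\mu^{1/(2k)}/\sin(\pi/2k)$. It also equals the trace $-\mu P_{00}$ of the filter matrix. This proves the first claim.

By the minimum-energy interpretation of the filter [15], $\xi^TP^{-1}\xi$ is the minimum of $\int_{-\infty}^0((\varphi^{(k)})^2+\mu\varphi^2)$ over $\varphi\in H^k$ with $(\varphi,\dots,\varphi^{(k-1)})(0)=\xi$. Hence, for scalar $\kappa$,
$$
\max_\kappa\Big\{2w\kappa(0)-\int_0^\infty\big((\kappa^{(k)})^2+\mu\kappa^2\big)\Big\}=w^2P_{00},
$$
and the maximiser has $\kappa(0)=wP_{00}$. Applying this to each entry $w$ of $X_0^TQ^{1/2}$ gives (C.1). The maximising matrix $\kappa(0)$ has full row rank, so $\Lambda_\kappa\succ0$. ∎

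**Lemma C.2.** *Under Hypotheses 1–3, $0<J_*<\infty$. For every $\delta>0$, there is a smooth $\kappa$ with bounded support in $[0,\infty)$ such that $\mathcal D(\kappa)\ge J_*-\delta$ and*
$$
|\Pi(\omega)E(r)X_0\Lambda_\kappa^{1/2}|\le|r|_c\qquad\text{for all }\omega\ne0,\ r\in\mathcal V_\omega . \tag{C.2}
$$

*Proof.* The pair $(c,M)$ is additive over manoeuvres with disjoint frequencies, and frequencies can be made disjoint by an arbitrarily small perturbation. So the closure $\mathcal K$ of the set of pairs $(c(r),M(r))$ is a convex cone. On this cone, $\operatorname{tr}M\lesssim c$. By Proposition 3.4 and (3.2), it contains a pair with $M\succ0$.

Since $\psi$ blows up as $M$ degenerates, $c+\psi(M)$ attains its minimum $J_*\in(0,\infty)$ on $\mathcal K$ at some $(c_*,M_*)$ with $M_*\succ0$. Let $\kappa_*$ be the maximiser in (C.1) at $M_*$, and put $\Lambda_*=\Lambda_{\kappa_*}$. By (C.1), $\psi$ is convex and its gradient at $M_*$ is $-\Lambda_*$.

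Optimality on a cone gives $c\ge\operatorname{tr}(M\Lambda_*)$ on $\mathcal K$, with equality at $(c_*,M_*)$. Applied to single sinusoids, the inequality is (C.2) for $\kappa_*$. The equality gives $\mathcal D(\kappa_*)=\psi(M_*)+c_*=J_*$.

Finally, multiply $\kappa_*$ by a number slightly less than one, and approximate the result in $H^k$ by a smooth $\kappa$ with bounded support. Since $\Lambda_*\succ0$, we can keep $\Lambda_\kappa\preceq\Lambda_*$. ∎

## Appendix D. Proof of Theorem 4.5(b)

Take $a=a_0$ and $\gamma=\gamma_0$, so that $a=\gamma^k$ and $\vartheta=a$. Choose a manoeuvre that nearly attains (4.3). By adding a small regularly persistent manoeuvre with other frequencies, we may assume that the quadratic form $\sum_\omega|\Pi(\omega)E(r_\omega)\xi|^2$ is positive definite on $\ker\mathcal O$.

**Step 1: coordinates.** Take for $N$ a Jordan basis consisting of $X_0,\dots,X_{k-1}$ and of shorter chains. By adding initial segments of the long chains to the shorter ones, we make the eigenvectors of the latter orthogonal to $X_0$ for the above form.

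Give level $0$ to the eigenvectors, level $1$ to the next vectors of the chains, and so on. Let $\Delta_j$ be the coordinate projection on level $j$, and set $D=\sum_j\gamma^j\Delta_j$. Then $A_ND=\gamma DA_N$ and $|D^{-1}|\lesssim\gamma/a$.

Let $\hat M$ be the time average of $\Delta_0\Xi^T\Xi\Delta_0$. By (3.2), it is block diagonal with respect to the long and short chains. Its block on $X_0$ is $M(r)$.

Let $\hat U^T$ consist of the rows of $\Gamma_e$ of level $k-1$. Since $\Gamma\mathcal O=A_L$ and $\Gamma_eI_xN=I$, the matrix $\hat U^T$ vanishes on $\operatorname{range}\mathcal O+I_x\mathcal N'$, and $\hat U^TU=I$. Hence $(I-\Pi(0))\hat U=U$, which gives
$$
\Delta_{k-1}\Gamma_e(I-\Pi(0))\Gamma_e^T\Delta_{k-1}=\Delta_{k-1}. \tag{D.1}
$$

**Step 2: the gain.** Fix a small $\delta'>0$. Let $Q'$ be diagonal, equal to $0$ on the long chains and to $(\delta')^{2j+2}$ at level $j$ of the short chains. Let $P$ be the stabilising solution of
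$$
A_NP+PA_N^T+\Delta_{k-1}+Q'-P\hat MP=0,
$$
and put $\bar A=A_N-P\hat M$. The matrix $P$ is block diagonal. Its short block is $O(\delta')$ by scaling, and its block on $X_0$ is given by Lemma C.1. Define
$$
K=(\gamma/a)D\bar K,\qquad \bar K(t)=\Delta_{k-1}\Gamma_eH(0)^T+P\Delta_0\Xi(t)^T .
$$
The generator of $\bar\Phi=D^{-1}\Phi D$ is
$$
\gamma A_N+aD^{-1}\Gamma_eE(r)ND-\gamma\bar K\Xi D=\gamma\big(\bar A+Z(t)+O(\gamma)\big).
$$
Here $Z$ is a bounded trigonometric polynomial with zero mean, whose frequencies lie in a fixed finite set. The usual averaging transformation $I+\gamma\int Z$ gives, for some $c_0>0$,
$$
\bar\Phi(t,s)=e^{\gamma(t-s)\bar A}+O\big(\gamma e^{-c_0\gamma(t-s)}\big). \tag{D.2}
$$
This proves (B.2). Since $A_ND=\gamma DA_N$, the matrices $A_N\Phi$, $A_N\Phi K$ and $\Phi A_N$ satisfy the same bound with an extra factor $\gamma$. In particular, we may add $|A_Ne^0|\lesssim\nu\gamma a$ to the good event.

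**Step 3: the nonlinear terms.** Write $\tilde O$ for bounds up to powers of $\nu$, and work on the good event before $\sigma$. By (B.1) and (B.5), the quantities $\rho$, $\rho'$ and $v^1$ are $\tilde O(a^2)$. Hence $A_Ne=\tilde O(\gamma a)$ and $p=\tilde O(\sqrt\gamma\,a)$.

Since $\varepsilon\le\sqrt\gamma\,a$, both $z$ and $x-a\bar x$ are within $\tilde O(\sqrt\gamma\,a)$ of $z_0=N\Delta_0e\in\ker\mathcal O$. By Hypothesis 3, there is a quadratic map $\theta$ such that
$$
\tfrac12E((\xi,0))\xi=\mathcal O\theta(\xi)\qquad(\xi\in\ker\mathcal O). \tag{D.3}
$$
So (B.1) gives $\rho'=\mathcal O\theta(z_0)+\tilde O(\sqrt\gamma\,a^2)$.

The drift of $x-a\bar x$ is $A(x-a\bar x)+BFp+\tilde O(a^2)=\tilde O(\sqrt\gamma\,a)$. Therefore $\theta(z_0)$, extended by zero to negative times, varies by at most $(1+s)\tilde O(\sqrt\gamma\,a^2)$ over a time $s$. Using $\Gamma_o\mathcal O=A_sN_\perp^T$, we obtain
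$$
\begin{aligned}
v^1(t)&=\int_0^\infty e^{sA_s}A_sN_\perp^T\theta(z_0(t-s))\,\mathrm ds+\tilde O(\sqrt\gamma\,a^2)\\
&=-N_\perp^T\theta(z_0(t))+\tilde O(\sqrt\gamma\,a^2).
\end{aligned}
$$
The leading terms in $C_ov^1+I_y^T\rho'$ cancel, so this quantity is $\tilde O(\sqrt\gamma\,a^2)$. Moreover, $\Gamma_e\mathcal O\theta$ lies in the range of $A_N$, where $\Phi$ gains a factor $\gamma$. Thus (B.3) gives $e^1=\tilde O(\sqrt\gamma\,a)$.

Also $v^1=\tilde O(\sqrt\gamma\,\varepsilon)$. As in Appendix B, it follows that $\sigma>T$. On the good event, uniformly on $[0,T]$,
$$
x=a\bar x+Ne^0+o(a),\qquad u=a\bar u+o(a). \tag{D.4}
$$

**Step 4: the Gaussian term.** By (B.3), (B.4) and (D.2), up to $o(1)$ in mean square,
$$
a^{-1}D^{-1}e^0(t)=\sqrt\gamma\int_0^te^{\gamma(t-s)\bar A}\big(\Delta_{k-1}\Gamma_e\,\mathrm dW-\varepsilon^{-1}\bar K\,\mathrm d\eta^0\big).
$$
The exponential varies at rate $\gamma$. In (B.4) it can therefore be taken out of the inner integral, and that integral extended to infinity, with an error $o(1)$ in $L^2$. This replaces the bracket by $\Sigma(s)\,\mathrm dW$, where
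$$
\Sigma(s)=\Delta_{k-1}\Gamma_e(I-\Pi(0))-\sum_{\omega\ne0}\bar K_\omega H(-i\omega)e^{i\omega s}.
$$
By (D.1) and Lemma 3.1, the time average of $\Sigma\Sigma^T$ is $\Delta_{k-1}+P\hat MP$. As $\gamma\to0$ and $\gamma t\to\infty$, the covariance of $a^{-1}D^{-1}e^0(t)$ therefore tends to
$$
\int_0^\infty e^{s\bar A}(\Delta_{k-1}+P\hat MP)e^{s\bar A^T}\mathrm ds\preceq P .
$$
This covariance is bounded at all times. Moreover $\gamma T\to\infty$, $D\to\Delta_0$, and $e^0$ is centred. So (D.4) bounds the cost by
$$
a^2\big(c(r)+\psi(M(r))+O(\delta')+o(1)\big).\qquad∎
$$

## Appendix E. Proof of Theorem 4.5(a)

Take $a=a_0$ and $\gamma=\gamma_0$, and set $b=\varepsilon/a=a/\sqrt\gamma$, which tends to $0$. Fix $\kappa$ as in Lemma C.2, supported in $[0,\Theta_0]$, and write $\Lambda=\Lambda_\kappa$. Fix $\Theta>\Theta_0+2$ and put $\tau=\Theta/\gamma$.

We shall prove that, for any sequence $\varepsilon\to0$, any deterministic initial states and any policies,
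$$
\liminf\ b^{-2}\,\mathbb E\int_0^\tau(q(x)+u^TRu)\,\mathrm dt\ \ge\ \Theta\,\mathcal D(\kappa)-c_\kappa, \tag{E.1}
$$
where $c_\kappa=2(\Theta_0+2)\,|\operatorname{tr}(Q^{1/2}X_0\kappa(0))|$.

This suffices. Indeed, conditionally on the path of $(x,y)$ up to time $j\tau$, the next window is a closed loop of this kind. Since $T/\tau\to\infty$ and $b^2/\tau=a^2/\Theta$, summing over windows gives $\liminf J/a^2\ge\mathcal D(\kappa)-c_\kappa/\Theta$. One then lets $\Theta\to\infty$ and uses Lemma C.2.

To prove (E.1), we may assume that the expectation in it is $O(b^2)$. Constants may now depend on $\Theta$ and $\kappa$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^2$, $L^1$ and supremum norms in time, and $O_P$, $o_P$ for orders in probability.

Call a differential $\mathrm dY=w\,\mathrm dt+\mathrm d\mu$ on $[0,\tau]$ *negligible* if $\|w\|=o_P(b)$ and the continuous local martingale $\mu$ has quadratic variation $o_P(b^2)$. In that case, for deterministic $\chi$ with $|\chi|\le1$, the function $t\mapsto\int_0^{t\wedge\tau}e^{s-t}\chi\,\mathrm dY$ has $L^2$ norm $o_P(b)$. This follows from Young's inequality and Itô's isometry with stopping. Equivalently, the Fourier transform of $\chi\,\mathrm dY$, divided by $1+|\omega|$, has $L^2$ norm $o_P(b)$.

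### Step 1: a priori bounds

One has $\|u\|=O_P(b)$ and $\varepsilon\|W\|_\infty=O_P(b^2)$. So $x$ varies by at most $O(s)+o_P(1)$ over any time $s\le1$. Since $\int q(x)=o_P(1)$, it follows that $\|x\|_\infty=o_P(1)$. Consequently $\|x\|=O_P(b)$, and $\mathrm dx-(Ax+Bu)\,\mathrm dt$ is negligible.

Define the $y$-adapted process $m$ by
$$
\mathrm dm=f(m,u)\,\mathrm dt+L\big(\mathrm dy-h(m,u)\,\mathrm dt\big),\qquad m(0)=x(0).
$$
With $z=x-m$ and $\rho=G(x,u)-G(m,u)-\mathcal Oz$,
$$
z(t)=z^0(t)+\int_0^te^{(t-s)A_L}\Gamma\rho\,\mathrm ds,\qquad z^0(t)=\varepsilon\int_0^te^{(t-s)A_L}\Gamma\,\mathrm dW .
$$
On $[0,\tau]$, the Jordan structure of $A_L$ gives
$$
\|e^{tA_L}\|_\infty+\|A_Le^{tA_L}\|_1\lesssim\gamma^{1-k}=\gamma/a . \tag{E.2}
$$
Integration by parts shows that $\|z^0\|_\infty/a$ has bounded moments of all orders. Itô's isometry gives $\mathbb E\|A_Lz^0\|^2\lesssim\gamma b^2$.

Let $z_0$ now be the orthogonal projection of $z$ onto $\ker A_L=\ker\mathcal O$. Then $|z-z_0|+|Az|\lesssim|A_Lz|$. By Taylor's formula and (D.3), for $|z|\le1$,
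$$
\Gamma\rho=-A_L\theta(z_0)+O\big((|x|+|u|+|A_Lz|+|z|^2)\,|z|\big). \tag{E.3}
$$
Work up to the first time at which $|z|=a\gamma^{-1/4}$. There $\|\rho\|=O_P(ab\gamma^{-1/2})$, so (E.2) and Young's inequality give $\|A_Lz\|=O_P(\sqrt\gamma\,b)$.

By (E.2), the first term of (E.3) contributes $O(\sqrt\gamma\,a)$ to $z$. The factor multiplying $|z|$ in the second term has $L^1$ norm $O_P(a/\gamma)$. Gronwall's lemma gives $\|z\|_\infty=O_P(a)$, so the stopping level is reached with probability $o(1)$. With $r=(m,u)$, we have shown that
$$
\|z\|_\infty=O_P(a),\quad \|A_Lz\|=o_P(b),\quad \|r\|=O_P(b),\quad \|m\|_\infty=o_P(1). \tag{E.4}
$$
It also follows that $\mathrm dz$ and $\mathrm dm-(Am+Bu)\,\mathrm dt$ are negligible.

### Step 2: reduction to a conditionally Gaussian model

The quadratic term $\mathcal O\theta(z_0)$ is too large to be discarded. We absorb it into a small displacement of the state.

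Let $\dot{\bar z}=z_0-\bar z$ with $\bar z(0)=0$. Then $\|\bar z\|_\infty=O_P(a)$. Since $\mathrm dz$ is negligible, $\|z_0-\bar z\|=o_P(b)$. Let $\tilde\theta$ be smooth, compactly supported and equal to $\theta$ near $0$. Set
$$
x'=x+\tilde\theta(\bar z),\qquad \zeta=x'-m,\qquad \mathcal O_t=\mathrm d_xG(m,u)=\begin{bmatrix}A_t\\C_t\end{bmatrix}.
$$
Then
$$
\mathrm d(x',y)=\big(G(m,u)+\mathcal O_t\zeta+\beta\big)\,\mathrm dt+\varepsilon\,\mathrm dW, \tag{E.5}
$$
where
$$
\beta=\big[G(x,u)-G(m,u)-\mathcal O_tz\big]-\mathcal O_t\tilde\theta(\bar z)+I_x\,\mathrm d\tilde\theta(\bar z)(z_0-\bar z).
$$
The bracket equals $\mathcal O\theta(z_0)+O\big(|z||A_Lz|+(|r|+|z|)|z|^2\big)$, and $|\mathcal O_t-\mathcal O|\lesssim|r|$. Thus (E.4) gives
$$
\|\beta\|=o_P(ab)=o_P(\varepsilon).
$$

For fixed $\varepsilon$, $|\beta(t)|$ is bounded by a multiple of $1+\sup_{s\le t}|W(s)|$. The stochastic exponential of $-\varepsilon^{-1}\int\beta^T\mathrm dW$ is therefore a martingale, by Novikov's criterion on short intervals [10, Section 3.5]. Its terminal value is the density of a probability $\mathbb P'$.

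This density tends to $1$ in probability. By Scheffé's lemma, the total variation distance between $\mathbb P'$ and $\mathbb P$ tends to $0$. In particular, $O_P$ and $o_P$ have the same meaning under both.

Under $\mathbb P'$, equation (E.5) holds with $\beta=0$ and a new Brownian motion $W'$. Its drift is affine in $x'$, with coefficients that are non-anticipative functionals of $y$. For fixed $\varepsilon$, the linear coefficient is bounded and the constant term has all moments.

The conditionally Gaussian filtering theorem [12, Theorems 12.6 and 12.7] therefore applies. Given the outputs up to time $t$, the state $x'(t)$ is Gaussian, and its mean $\hat x=m+\hat\zeta$ and covariance $\varepsilon^2P$ obey the Kalman–Bucy equations. In particular,
$$
\dot P=A_tP+PA_t^T+I-PC_t^TC_tP,\qquad P(0)=0, \tag{E.6}
$$
$$
\mathrm d\zeta=\Gamma\mathcal O_t\zeta\,\mathrm dt+\varepsilon\Gamma\,\mathrm dW',\qquad \mathrm d\hat\zeta=\Gamma\mathcal O_t\hat\zeta\,\mathrm dt+\mathrm d\mu,
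$$
where $\mu$ is a continuous martingale of the output filtration.

### Step 3: transfer of the cost

Let $\sigma$ be the first time at which $\int_0^t|r|^2=c_1b^2$, capped at $\tau$. This is a stopping time of the output filtration. By (E.4), $\limsup\mathbb P'(\sigma<\tau)$ tends to $0$ as $c_1\to\infty$.

For fixed $c_1$, one has $\int_0^\sigma|\mathcal O_t-\mathcal O|\lesssim a/\gamma$. By (E.2) and Gronwall's lemma, $\sup_{t\le\sigma}|\zeta|/a$ has bounded moments under $\mathbb P'$. Young's inequality then gives
$$
\mathbb E'\int_0^\sigma\big(|A_L\zeta|^2+|\Gamma\mathcal O_t\zeta|^2\big)\,\mathrm dt=o(b^2).
$$
By the conditional Jensen inequality, the same holds for $\hat\zeta$. For the same reason, $\mathbb E'\int_0^\sigma|\hat\zeta|^2=O(b^2)$ and $\mathbb E'|\hat\zeta(\sigma)|^2=O(a^2)$.

Itô's formula for $|\hat\zeta|^2$ now shows that the expected quadratic variation of $\mu$ at $\sigma$ is $o(b^2)$. Since $c_1$ is arbitrary,
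$$
\|\hat\zeta\|=O_P(b),\qquad\|A\hat\zeta\|=o_P(b),\qquad \mathrm d\hat\zeta\ \text{is negligible}. \tag{E.7}
$$

The variable $\mathcal S=b^{-2}\int_0^\sigma|(x',u)|_c^2$ is bounded in $L^2(\mathbb P')$. It is also at most $b^{-2}\int_0^\tau(q(x)+u^TRu)+o_P(1)$. Truncating $\mathcal S$ and using the convergence in total variation, we find that the left side of (E.1) is at least $\liminf\mathbb E'\mathcal S$.

Conditioning on the outputs at each time gives
$$
\mathbb E'\mathcal S\ge\mathbb E'\big[\mathbf 1_{\sigma=\tau}\,\hat{\mathcal S}\big],\qquad \hat{\mathcal S}=b^{-2}\int_0^\tau\big(|(\hat x,u)|_c^2+\varepsilon^2\operatorname{tr}(QP)\big)\,\mathrm dt .
$$
As $\hat{\mathcal S}\ge0$ and $c_1$ is arbitrary, it remains to prove that
$$
\hat{\mathcal S}\ge\Theta\,\mathcal D(\kappa)-c_\kappa-o_P(1). \tag{E.8}
$$

### Step 4: information is bounded by cost

For a complex pair $r=(\xi,u)$, set $\operatorname{def}_\omega(r)=|i\omega\xi-A\xi-Bu|/(1+|\omega|)$.

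**Lemma E.1.** *There are linear maps $Y_\omega$, piecewise continuous in $\omega$ and compatible with complex conjugation, such that $Z_\omega(r)=\mathcal O(i\omega)Y_\omega(r)+E(r)X_0$ satisfies, uniformly in $\omega$:*

*(i) $(1+|\omega|)\,|Y_\omega(r)|\lesssim|r|$;*

*(ii) $|Z_\omega(r)\Lambda^{1/2}|\le|r|_c+O(\operatorname{def}_\omega(r))$;*

*(iii) $|Z_\omega(r)|\lesssim\dfrac{|\omega|}{1+|\omega|}\,|r|+\operatorname{def}_\omega(r)$.*

*Proof.* By Hypothesis 3, $E(r)X_0=\mathcal OS_1(r)+S_2(A\xi+Bu)$ for some real linear maps $S_1$ and $S_2$. For $|\omega|\le\omega_0$, take $Y_\omega=-S_1$. Then $|Z_\omega(r)|\lesssim|\omega||r|+\operatorname{def}_\omega(r)$. All three claims follow if $\omega_0>0$ is small enough.

For $|\omega|\ge\omega_0$, the matrix $\mathcal O(i\omega)$ is injective, because $A|_{\mathcal N}$ is nilpotent. The matrix $[A-i\omega I,\ B]$ is onto. The pseudo-inverses of both are $O(1/(1+|\omega|))$.

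Let $r'$ be the $|\cdot|_c$-orthogonal projection of $r$ onto $\mathcal V_\omega$. Then $|r'|_c\le|r|_c$ and $|r-r'|\lesssim\operatorname{def}_\omega(r)$. Take $Y_\omega(r)=-\mathcal O(i\omega)^\dagger E(r')X_0$. Since $I_x\mathcal N\subset\operatorname{range}\mathcal O(i\omega)$,
$$
Z_\omega(r)=\Pi(\omega)E(r')X_0+E(r-r')X_0 .
$$
The claims follow from (C.2). ∎

Let $\chi$ take values in $[0,1]$, be supported in $(0,\tau)$, equal $1$ on $\mathcal I=[1/\gamma,(\Theta-1)/\gamma]$, and satisfy $|\dot\chi|\lesssim\gamma$. Apply the multipliers of Lemma E.1 to the signal $\chi r=\chi(m,u)$. This gives real functions $Y$ and $Z$ of time with
$$
Z=\mathcal OY-I_x\dot Y+E(\chi r)X_0 .
$$
They are not adapted, but they are only used pathwise. By (i), the norms $\|Y\|$, $\|\dot Y\|$, $\|Y\|_\infty$ and $\|Z\|$ are all $O_P(b)$.

By Step 1 and (E.7), the Fourier transforms of $\chi(m,u)$, $\chi(\hat x,u)$ and $(\chi\hat\zeta,0)$ all have a defect of $L^2$ norm $o_P(b)$. Write $\chi r=\chi(\hat x,u)-(\chi\hat\zeta,0)$. Apply (ii) to the first term, and (iii) with (E.7) to the second. This gives
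$$
\|Z\Lambda^{1/2}\|^2\le\int_0^\tau|(\hat x,u)|_c^2\,\mathrm dt+o_P(b^2). \tag{E.9}
$$
The Fourier transform of $\mathbf 1_{\mathcal I}$ is bounded by $2/|\omega|$. So (iii), applied to $\chi r$, also gives
$$
\Big|\int_{\mathcal I}Z\,\mathrm ds\Big|\le O_P(b)+o_P(b\sqrt\tau)=o_P(a/\gamma). \tag{E.10}
$$

### Step 5: the covariance bound

Let $\varphi$ be an absolutely continuous vector function that vanishes near $0$. By (E.6) and completion of squares,
$$
\frac{\mathrm d}{\mathrm ds}\,\varphi^TP^{-1}\varphi\le|\dot\varphi-A_s\varphi|^2+|C_s\varphi|^2=|\mathcal O_s\varphi-I_x\dot\varphi|^2 ,
$$
where $A_s$ and $C_s$ denote here the blocks of $\mathcal O_s$ at time $s$. Combine this with $2w^T\varphi\le w^TPw+\varphi^TP^{-1}\varphi$. Apply the result to the columns of $Q^{1/2}$ and of $(a^2/\varepsilon^2)\varphi$, for a square matrix function $\varphi$. Using (2.2), we get
$$
\varepsilon^2\operatorname{tr}(QP(t))\ge2a^2\operatorname{tr}\big(Q^{1/2}\varphi(t)\big)-\gamma\int_0^t|\mathcal O_s\varphi-I_x\dot\varphi|^2\,\mathrm ds . \tag{E.11}
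$$

For $t\in[(1+\Theta_0)/\gamma,(\Theta-1)/\gamma]$ and $s\le t$, choose
$$
g(s)=\kappa(\gamma(t-s)),\qquad \varphi=Yg+\sum_{j=0}^kX_jg^{(j)} .
$$
This function is supported in $\mathcal I$, and $\varphi(t)=X_0\kappa(0)+o_P(1)$ uniformly in $t$. One has $\mathcal O_s=\mathcal O+E(r)+O(|m||r|)$, and the sum telescopes by (4.2). With $s'=\gamma(t-s)$, this gives
$$
\mathcal O_s\varphi-I_x\dot\varphi=Z(s)\kappa(s')-(-1)^k\,aU\kappa^{(k)}(s')+O\big(\iota(s)\big)\mathbf 1_{s'\le\Theta_0},
$$
where $\iota=|m||r|+|r||Y|+\gamma(|r|+|Y|+a)$. By (E.4), $\|\iota\|=o_P(b)$.

Integrate (E.11) over $t$. In the last term, change variables to $(s,s')$ and enlarge the domain to $\mathcal I\times\mathbb R^+$. Since $U^TU=I$, the resulting integral is at most
$$
\|Z\Lambda^{1/2}\|^2+\Theta b^2\int_0^\infty|\kappa^{(k)}|^2+O\Big(a\Big|\int_{\mathcal I}Z\,\mathrm ds\Big|\Big)+o_P(b^2).
$$
The cross term is $o_P(b^2)$ by (E.10). Using (E.9), we conclude that
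$$
\hat{\mathcal S}\ge2(\Theta-\Theta_0-2)\operatorname{tr}\big(Q^{1/2}X_0\kappa(0)\big)-\Theta\int_0^\infty|\kappa^{(k)}|^2-o_P(1).
$$
This implies (E.8) and completes the proof. ∎
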